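\documentclass[conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\bV}{\overline{V}}

\begin{document}

\title{Multi-User Common Information: Five Axioms Force the G\'{a}cs-K\"{o}rner Measure on Noisy Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of measuring the information common to $K$ finite-valued random variables is studied axiomatically. A measure is required to equal the entropy of a single variable, to ignore order and repetition, to be non-increasing in $K$ and under local processing, and to obey two standard additivity inequalities of mutual information. It is shown that a measure meeting these requirements for all $K$ equals the G\'{a}cs-K\"{o}rner common information whenever, given the common part, some two of the variables have a product support. In particular, it vanishes on every strictly positive distribution of two or more variables, and no continuous measure meets the requirements. If at most three variables are allowed, the rate-equivocation region of the Gray-Wyner system yields a continuous measure that meets the requirements and extends mutual information. With four variables, the requirements already exclude every extension of mutual information.
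\end{abstract}

\section{Introduction}

An organization that serves several clients often has to decide how much of its data belongs to all of them. For example, a grid operator may wish to publish what every regional utility is entitled to see, while keeping the readings of each region from the others. If all the records contain an identical field, that field can be published. Measured data are seldom so clean, and one would like a notion of common information that still gives a useful answer when the shared field is slightly noisy. This paper shows that no such notion can obey a short list of familiar rules.

\bigskip

Our starting point is the work of Tandon, Sankar and Poor \cite{TSP}. They studied the $K$-user Gray-Wyner system with equivocation constraints and identified the largest useful rate $C$ on the common link at full privacy. They also argued that common information ought not to grow when a variable is added. Their measure has this property, while the $K$-variable form \cite{ChenCI} of Wyner's common information \cite{WynerCI} does not. However, $C$ is the $K$-variable G\'{a}cs-K\"{o}rner common information \cite{GacsKorner,Tyagi}, and arbitrarily weak noise at one user can reduce it to zero. For two variables, mutual information is a robust alternative. It is therefore natural to ask for a measure of $K$ variables that decreases with $K$, as $C$ does, and tolerates noise, as mutual information does.

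\bigskip

Candidates for such a measure range from McGill's interaction information \cite{McGill}, which can be negative, to recent constructions such as \cite{Ostergaard}. The axiomatic side has been developed mainly for the redundancy of several variables about a target \cite{WB}; see \cite{Liardi} for a survey. Impossibility theorems such as those of \cite{Bertschinger,Banerjee,Gutknecht} assume that the measure induces a decomposition into nonnegative parts. The G\'{a}cs-K\"{o}rner measure arises in \cite{Griffith,Kolchinsky}, where shared information is required to be carried by a random variable. The work closest to ours is that of Rauh et al.\ \cite{Rauh}, who examined continuity and additivity for known measures with two predictors and a target, and found only one that has both properties. We assume neither a decomposition nor a representing random variable, and our conclusions apply to all measures that satisfy the axioms.

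\bigskip

In this paper, we impose five axioms on a measure defined for finite-valued sources. All five hold for $C$, and for two variables all five hold for mutual information. Our main result is that a measure satisfying them for all $K$ agrees with $C$ on every \textit{noisy} source. By this we mean a source in which, for each value of the common part, some two variables have a product support. Such sources include all strictly positive distributions of two or more variables, which form an open dense set of full measure. The fragility of $C$ is thus a consequence of the axioms. The proof rests on a construction that turns $m$ correlated Gaussian pairs into $m+1$ pairs of the same correlation. We also locate the point at which mutual information is lost: it has an extension satisfying the axioms for up to three variables, and none for up to four. We do not determine whether $C$ is the only solution on sources that are not noisy.

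\bigskip

Section \ref{sec:system} gives the model and the axioms. Section \ref{sec:results} states the uniqueness theorem, derives properties of the measures, and treats three and four variables. Section \ref{sec:compare} compares the axioms with weaker ones and gives examples, and Section \ref{sec:conclusion} concludes.

\section{\label{sec:system}System Model}

A $K$-user source is a tuple $\bX=(X_1,\ldots,X_K)$, $K\geq1$, of jointly distributed random variables with finite alphabets. User $k$ holds $X_k$. Logarithms are to base two, and $h$ is the binary entropy function. For two jointly distributed $K$-user sources, we write
\[
\bX\vee\bX'=\big((X_1,X_1'),\ldots,(X_K,X_K')\big)
\]
for the source in which each user holds both of its variables.

Call two outcomes of positive probability neighbors if they agree in at least one coordinate. The \textit{common part} $G$ of $\bX$ is the connected component of the outcome in the resulting graph. It is a function of each $X_k$, and any other variable with this property is a function of $G$.

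The rate-equivocation region of \cite[Theorem 1]{TSP} is the union, over auxiliary variables $W$, of the tuples with $R_0\geq I(\bX;W)$, $R_k\geq H(X_k|W)$ and $\Delta\leq\sum_kH(\bX|W,X_k)$. For a given $W$, the total equivocation falls short of its maximum by the leakage
\[
L(\bX,W)=\sum_{k=1}^{K}I(\bX;W|X_k).
\]
The common information of \cite{TSP} is
\begin{equation}
C(\bX)=\max_{W:\,L(\bX,W)=0}I(\bX;W)=H(G).\label{eq:C}
\end{equation}
The last equality holds because $L(\bX,W)=0$ exactly when neighbors have the same conditional law of $W$.

A \textit{measure} is a real-valued function $F$ of the joint law of a source. It does not depend on the names of the symbols or on symbols of probability zero. We write $F(\bX)$ or $F(P)$ when $\bX$ has law $P$, and $F(\bX|W=w)$ for its value on a conditional law.

\begin{definition}
\label{def:adm}A measure $F$ is \textit{admissible} if it satisfies the following axioms for all $K$.
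\begin{itemize}
\item[A1.] $F(X)=H(X)$.
\item[A2.] $F$ is unchanged if the variables are permuted, or if one of them is listed a second time.
\item[A3.] $F(X_1,\ldots,X_{K+1})\leq F(X_1,\ldots,X_K)$, and $F(f_1(X_1),\ldots,f_K(X_K))\leq F(\bX)$ for all maps $f_k$.
\item[A4.] If $\bX$ and $\bX'$ are independent, then
\[
F(\bX\vee\bX')\leq F(\bX)+F(\bX').
\]
\item[A5.] If $X_k$ and $X_k'$ are independent for some $k$, then
\[
F(\bX\vee\bX')\geq F(\bX)+F(\bX').
\]
\end{itemize}
It is \textit{admissible up to $K_0$} if it is defined, and satisfies the axioms, on sources with at most $K_0$ variables.
\end{definition}

\begin{remark}
The first half of A3 is the requirement proposed in \cite{TSP}. For mutual information, A4 and A5 are familiar single-letterization inequalities; A5 is the one used in the converse of the rate-distortion theorem. Informally, the common information of $\bX$ is part of what $X_k$ contains, and that of $\bX'$ is part of what $X_k'$ contains. If $X_k$ and $X_k'$ are independent, the two cannot overlap.
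\end{remark}

\begin{remark}
\label{rem:C}The measure $C$ is admissible. Axioms A1--A3 are immediate from (\ref{eq:C}). For independent sources, moving to a neighbor in one source while fixing the other is a move to a neighbor in $\bX\vee\bX'$. The common part of $\bX\vee\bX'$ is then a function of $(G,G')$, which gives A4. In A5, $G$ and $G'$ are independent and every user knows both.
\end{remark}

\section{\label{sec:results}Main Contributions}

\subsection{Uniqueness on Noisy Sources}

\begin{definition}
A source with $K\geq2$ is \textit{noisy} if, for each value $g$ of its common part, there are $i\neq j$ such that the support of $(X_i,X_j)$ given $G=g$ is a product set.
\end{definition}

Our main result is the following theorem, which is proved in the appendix.

\begin{theorem}
\label{Th1}If $F$ is admissible, then $F(\bX)=C(\bX)$ for every noisy source $\bX$.
\end{theorem}

\begin{corollary}
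\label{cor1}Let $F$ be admissible and $K\geq2$. If one variable of a source is passed through a channel with strictly positive transition probabilities, then the resulting source has $F=0$. Consequently, no admissible measure is continuous, or even lower semicontinuous, in the joint law.
\end{corollary}

\begin{IEEEproof}
The channel output and any other variable have a product support. Hence the common part is constant, the source is noisy, and $F=C=0$. For a uniform bit $X$ and independent $N\sim\mathrm{Ber}(\delta)$, it follows that $F(X,X\oplus N)=0$ for $0<\delta<1$. At $\delta=0$, A1 and A2 give the value $1$.
\end{IEEEproof}

\subsection{Admissible Measures: Properties}

We now derive the properties on which Theorem \ref{Th1} rests. Throughout this subsection $F$ is admissible. By A1--A3, $0\leq F(\bX)\leq H(X_k)$ for every $k$, and a source in which all users hold the same variable $T$ has $F=H(T)$. The proofs of the first two propositions use no more variables than their statements.

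\begin{proposition}
\label{prop1}For $K\geq2$,
\begin{align}
C(\bX)\leq F(\bX)&\leq C(\bX)+\sum_gF(\bX|G=g),\label{eq:split}\\
F(\bX)&\leq\min_{i\neq j}I(X_i;X_j).\label{eq:minI}
\end{align}
\end{proposition}

\begin{IEEEproof}
Every user can compute $G$, so $F(\bX)\geq H(G)$. Next, take a copy of $G$ and, for each $g$, a source $\bX^{(g)}$ with the law of $\bX$ given $G=g$, all mutually independent. Give $G$ and all the $X_k^{(g)}$ to user $k$. The users can then compute $\bX^{(G)}$, which has the law of $\bX$. Thus A3 and A4 give (\ref{eq:split}).

For (\ref{eq:minI}), it suffices by A3 to treat a pair $(X,Y)$. We use the strong functional representation lemma \cite[Theorem 1]{LiElGamal}: for finite-valued $(U,V)$ there are a finite-valued $Z$, independent of $U$, and a map $\psi$ such that $(U,\psi(U,Z))$ has the law of $(U,V)$ and
\[
H(\psi(U,Z)|Z)\leq I(U;V)+\log(I(U;V)+1)+4.
\]
Apply it to $N$ independent copies $(X^N,Y^N)$ of the pair. To each value $z$, attach the vector that lists $H(\psi(X^N,z))$ and the laws of the $N$ pairs $(X_t,\psi_t(X^N,z))$. By Carath\'{e}odory's theorem, we can replace $Z$ by a variable $Z'$, independent of $X^N$ and with at most $N|\mathcal{X}||\mathcal{Y}|+2$ values, without changing the mean of this vector. Put $\hat{Y}^N=\psi(X^N,Z')$. Each $(X_t,\hat{Y}_t)$ has the law of $(X,Y)$, and
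\begin{align}
NF(X,Y)&\leq F(X^N,\hat{Y}^N)\label{eq:useA5}\\
&\leq H(\hat{Y}^N|Z')+H(Z')\nonumber\\
&\leq NI(X;Y)+O(\log N),\nonumber
\end{align}
where (\ref{eq:useA5}) follows from repeated use of A5, since the $X_t$ are independent. Divide by $N$ and let $N\rightarrow\infty$.
\end{IEEEproof}

\begin{proposition}
\label{prop2}On a fixed alphabet $\Omega=\mathcal{X}_1\times\cdots\times\mathcal{X}_K$, the measure $F$ is continuous at every strictly positive law.
\end{proposition}

\begin{IEEEproof}
Suppose that $P=(1-\delta)Q+\delta\lambda$ for laws $Q$ and $\lambda$ on $\Omega$. Let $\bX\sim Q$. Let an independent variable $T$ equal a special symbol $\ast$ with probability $1-\delta$, and a sample from $\lambda$ otherwise. Give $T$ to all users. User $k$ outputs $X_k$ if $T=\ast$, and the $k^{th}$ coordinate of $T$ otherwise. The outputs have law $P$, so A3 and A4 give
\begin{equation}
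F(P)\leq F(Q)+h(\delta)+\delta\log|\Omega|.\label{eq:mix}
\end{equation}
If $P$ is strictly positive and $Q\rightarrow P$, then both $P\geq(1-\delta)Q$ and $Q\geq(1-\delta)P$ hold with $\delta\rightarrow0$. We can therefore apply (\ref{eq:mix}) in both directions.
\end{IEEEproof}

The next property is a statement about pairs, but its proof needs many users. For $S\subseteq\{1,\ldots,m\}$, we write $A_S=(A_i)_{i\in S}$ and denote the complement of $S$ by $S^c$.

\begin{proposition}
\label{prop3}Let $T$ and the pairs $(A_1,B_1),\ldots,(A_m,B_m)$, $m\geq1$, be finite-valued and mutually independent, and let $S_1,\ldots,S_n\subseteq\{1,\ldots,m\}$. Suppose that, for each $j$,
\begin{itemize}
\item $U_j$ is a function of $(T,A_{S_j},B_{S_j^c})$, and
\item $V_j$ is a function of $(T,B_{S_j},A_{S_j^c})$.
\end{itemize}
If $U_1,\ldots,U_n$ are mutually independent, then
\begin{equation}
\sum_{j=1}^{n}F(U_j,V_j)\leq H(T)+\sum_{i=1}^{m}F(A_i,B_i).\label{eq:exchange}
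\end{equation}
\end{proposition}

\begin{IEEEproof}
Consider $2m+1$ users, named $0$, $a_1,\ldots,a_m$ and $b_1,\ldots,b_m$. For each $j$, define a source $\bZ^{(j)}$ as follows. User $0$ holds $U_j$. If $i\in S_j$, user $a_i$ holds $U_j$ and user $b_i$ holds $V_j$. If $i\notin S_j$, user $a_i$ holds $V_j$ and user $b_i$ holds $U_j$. Both variables occur, so $F(\bZ^{(j)})=F(U_j,V_j)$ by A2. Let $\bZ=\bZ^{(1)}\vee\cdots\vee\bZ^{(n)}$. Repeated use of A5 at user $0$ gives
\[
F(\bZ)\geq\sum_{j=1}^{n}F(U_j,V_j).
\]

For each $i$, define a source $\bY^{(i)}$ in which $a_i$ holds $A_i$, $b_i$ holds $B_i$, and all other users hold $(A_i,B_i)$. By A3, $F(\bY^{(i)})\leq F(A_i,B_i)$. Let every user hold $T$ in $\bY^{(0)}$. By construction, no variable held by $a_i$ in $\bZ$ involves $B_i$, and no variable held by $b_i$ involves $A_i$. Each user can therefore compute its part of $\bZ$ from its part of $\bY^{(0)}\vee\cdots\vee\bY^{(m)}$. These $m+1$ sources are independent, so A3 and A4 bound $F(\bZ)$ by the right side of (\ref{eq:exchange}).
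\end{IEEEproof}

\subsection{Common Information of Three and Four Variables}

The conclusion of Theorem \ref{Th1} fails if only three users are allowed. To see this, replace the constraint of zero leakage in (\ref{eq:C}) by a charge of one bit for each bit leaked:
\[
J(\bX)=\max_W\varphi(\bX,W),\quad\varphi(\bX,W)=I(\bX;W)-L(\bX,W).
\]
For any $k$, we have
\begin{align}
\varphi(\bX,W)&=I(X_k;W)-\sum_{l\neq k}I(\bX;W|X_l)\label{eq:phi1}\\
&=\sum_{l=1}^{K}I(X_l;W)-(K-1)I(\bX;W).\label{eq:phi2}
\end{align}
Expressions of this kind describe supporting hyperplanes of the Gray-Wyner region. Their additivity and data processing properties are known \cite{Prabhakaran,BeigiGohari}, and we include the short arguments for completeness.

\begin{theorem}
\label{Th2}The measure $J$ is continuous on each fixed alphabet, satisfies $J(X,Y)=I(X;Y)$, and is admissible up to $3$. It satisfies A1 and A3--A5 for all $K$.
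\end{theorem}

\begin{IEEEproof}
By Carath\'{e}odory's theorem, $W$ can be restricted to $|\Omega|+1$ values. Thus $J$ is the maximum of a jointly continuous function over a compact set of channels, and it is continuous. Symmetry and A1 are clear. For a pair,
\[
\varphi((X,Y),W)=I(X;Y)-I(X;Y|W),
\]
which is maximized by $W=X$. Listing $X$ a second time subtracts $I(Y;W|X)$, which vanishes at $W=X$. Hence $J(X,X,Y)=J(X,Y)=I(X;Y)$ and $J(X,X)=J(X)$. This proves A2 for up to three variables.

Appending a variable adds a term to the sum in (\ref{eq:phi1}) and does not decrease the others, so it cannot increase $J$. If $Y_l=f_l(X_l)$, take an optimal $W$ for $\bY$ with $W-\bY-\bX$. Then $I(\bX;W)=I(\bY;W)$ and $I(X_l;W)\geq I(Y_l;W)$, and (\ref{eq:phi2}) gives the rest of A3.

For A4, let $\bX$ and $\bX'$ be independent. For any $W$,
\begin{align*}
I(\bX,\bX';W)&=I(\bX;W)+I(\bX';W,\bX),\\
I(X_l,X_l';W)&\leq I(X_l;W)+I(X_l';W,\bX).
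\end{align*}
By (\ref{eq:phi2}), $\varphi(\bX\vee\bX',W)\leq\varphi(\bX,W)+\varphi(\bX',(W,\bX))$.

For A5, generate $W$ from $\bX$ and $W'$ from $\bX'$ by optimal channels acting independently. Since $X_k$ and $X_k'$ are independent,
\[
I(X_k,X_k';W,W')\geq I(X_k;W)+I(X_k';W').
\]
For $l\neq k$,
\begin{align*}
&I(\bX,\bX';W,W'|X_l,X_l')\\
&\quad=H(W,W'|X_l,X_l')-H(W|\bX)-H(W'|\bX')\\
&\quad\leq I(\bX;W|X_l)+I(\bX';W'|X_l').
\end{align*}
Now (\ref{eq:phi1}) gives A5.
\end{IEEEproof}

A fourth variable already forces the measure to be exponentially small on weakly dependent pairs.

\begin{theorem}
\label{Th3}Let $F$ be admissible up to $4$, and let $0<\epsilon\leq1$. If $|P_{XY}-P_XP_Y|\leq\epsilon P_XP_Y$ pointwise, then
\begin{equation}
F(X,Y)\leq2^{1-\lfloor1/\epsilon\rfloor}.\label{eq:flat}
\end{equation}
In particular, no such $F$ equals mutual information on all pairs.
\end{theorem}

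\begin{IEEEproof}
Write $P_{XY}=P_XP_Y(1+\epsilon\ell)$, where $|\ell(x,y)|\leq1$. For $t\geq1$, let $P_t=P_XP_Y(1+\ell/t)$. Both $P_t$ and $P_XP_Y(1-\ell)$ are laws with marginals $P_X$ and $P_Y$.

Let $(A,B)\sim P_t$. Let an independent variable $T$ equal $\ast$ with probability $t/(t+1)$, and a sample from $P_XP_Y(1-\ell)$ otherwise. Set $(\tilde{A},\tilde{B})=(A,B)$ if $T=\ast$, and $(\tilde{A},\tilde{B})=T$ otherwise. Since
\[
\frac{t}{t+1}\Big(1+\frac{\ell}{t}\Big)+\frac{1-\ell}{t+1}=1,
\]
$\tilde{A}$ and $\tilde{B}$ are independent. When $T\neq\ast$, each of $(\tilde{A},B)$ and $(A,\tilde{B})$ has law $P_XP_Y$. Overall, each of these two pairs therefore has law $P_{t+1}$. We obtain
\begin{align}
2F(P_{t+1})&\leq F\big((\tilde{A},\tilde{A},B,B)\vee(\tilde{B},A,\tilde{B},A)\big)\label{eq:fa}\\
&\leq F\big((A,B),A,B,(A,B)\big)+F(T,T,T,0)\label{eq:fb}\\
&\leq F(P_t),\label{eq:fc}
\end{align}
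where $0$ denotes a constant. Here (\ref{eq:fa}) follows from A2 and from A5 at the first user. Step (\ref{eq:fb}) follows from A3 and A4, because the second user does not need $B$, the third does not need $A$, and the fourth does not need $T$. Step (\ref{eq:fc}) follows from A1--A3.

Apply this inequality $\lfloor1/\epsilon\rfloor-1$ times, starting from $t_0=1/\epsilon-\lfloor1/\epsilon\rfloor+1$. Since $P_{t_0}\leq2P_XP_Y$, (\ref{eq:minI}) gives $F(P_{t_0})\leq1$, and (\ref{eq:flat}) follows. Finally, two uniform bits that differ with probability $7/16$ satisfy the hypothesis with $\epsilon=1/8$. For them, $F\leq2^{-7}<0.008$, while $I=1-h(7/16)>0.011$.
\end{IEEEproof}

\section{\label{sec:compare}Comparison and Examples}

Theorem \ref{Th2} shows that invariance under repetition cannot be dropped from Theorem \ref{Th1}. We next show that A5 cannot be weakened to additivity over independent sources. The example is a version of Wyner's common information that, unlike the one in \cite{ChenCI}, is non-increasing in $K$.

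Call a source \textit{local} if it can be generated from independent finite-valued variables $N_1,\ldots,N_K$ so that each $X_k$ is a function of $(N_l)_{l\neq k}$. Such a source needs no cause shared by all the users; models of this type are studied in \cite{SteudelAy}. Define
\[
B^{\downarrow}(\bX)=\inf I(\bX;W),
\]
where the infimum is over finite-valued $W$ such that $\bX$ is local given each value of $W$. The choice $W=\bX$ is always feasible.

\begin{proposition}
\label{prop4}The measure $B^{\downarrow}$ satisfies A1--A4, with equality in A4. For $K=2$ it is Wyner's common information.
\end{proposition}

\begin{IEEEproof}
A single variable is local exactly when it is constant, and a pair is local exactly when it is independent. This gives A1 and the last claim.

Suppose that $\bX$ is local, and that $\bY=(Y_1,\ldots,Y_M)$ is such that each $X_k$ determines some $Y_{l(k)}$. We claim that $\bY$ is local. Generate $\bY$ from $\bX$ and a further independent finite-valued variable $N_0$. Then $Y_{l(k)}$ depends on neither $N_k$ nor $N_0$. Let $N_l'$ consist of those $N_k$ with $l(k)=l$, and include $N_0$ in $N_{l(1)}'$. The $N_l'$ are independent and $Y_l$ does not depend on $N_l'$, which proves the claim.

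Now let $\bX$ be arbitrary, and let $\bY$ be related to it in the same way. Take $W$ feasible for $\bX$, with $W-\bX-\bY$. By the claim, $W$ is feasible for $\bY$, so $B^{\downarrow}(\bY)\leq B^{\downarrow}(\bX)$. This gives A2 and A3.

If two independent sources are local, then so is their combination under $\vee$, which gives A4. Conversely, by the claim, any $W$ feasible for $\bX\vee\bX'$ is feasible for both $\bX$ and $\bX'$. For independent sources, $I(\bX,\bX';W)\geq I(\bX;W)+I(\bX';W)$, which gives equality.
\end{IEEEproof}

We close with two examples. The first is the smallest nontrivial case of the construction in the appendix.

\begin{example}
Let $(A_i,B_i)$, $i=1,2,3$, be independent standard Gaussian pairs with correlation $1/2$, and put
\begin{align*}
X_1&=A_1+A_2+A_3, & X_2&=A_1-B_2-B_3,\\
X_3&=A_2-B_1-B_3, & X_4&=A_3-B_1-B_2.
\end{align*}
Obtain $Y_j$ from $X_j$ by exchanging the letters $A$ and $B$. Every pair $(X_j,Y_j)$ has correlation $1/2$. Distinct $X_j$ have covariance $1-\frac12-\frac12=0$ and are therefore independent. Three pairs have produced four, and this forces $F=0$ on their quantizations. The signs of such a pair differ with probability $1/3$. Steps 1 and 2 of the appendix, with $m=3$, thus show that every measure admissible up to $7$ vanishes on two uniform bits that differ with probability $1/3$.
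\end{example}

The second example shows that mutual information is also lost at four variables if A5 is replaced by ordinary additivity together with a privacy requirement. The requirement is that a disclosure which is independent of one user's data cannot reduce the common information:
\begin{equation}
F(\bX)\leq\sum_wp(w)F(\bX|W=w)\label{eq:convex}
\end{equation}
whenever $W$ is independent of some $X_k$. For mutual information, this is convexity in the channel.

\begin{example}
Suppose that, for up to four variables, $F$ satisfies A2, A3, equality in A4, and (\ref{eq:convex}), and that $F(X,Y)=I(X;Y)$ for all pairs. Let $(X,Y)$ and $(X',Y')$ be independent, each uniform over the ordered pairs of distinct symbols of $\{1,2,3\}$. The source with users $(X,X')$, $(X,Y')$, $(Y,X')$ and $(Y,Y')$ then has $F=2\log(3/2)$.

This source can also be generated as follows. Draw $X$, $Y'$ and a permutation $\pi$ of the symbols independently and uniformly. If $\pi(X)\neq Y'$, set $X'=\pi(X)$ and $Y=\pi^{-1}(Y')$. Otherwise, let $(\pi(Y),X')$ be a uniform ordering of the two symbols other than $Y'$. We always have $X\neq Y$ and $X'\neq Y'$, and the law is invariant under separate relabelings of the two pairs. It is therefore the required law.

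Let $D$ indicate the event $\pi(X)=Y'$, which has probability $1/3$ given $\pi$. The permutation $\pi$ is independent of $(X,Y')$. Given $\pi$, the variable $D$ is independent of $(Y,X')$, because $(\pi(Y),X')$ is uniform over distinct pairs in both cases. Apply (\ref{eq:convex}) first to $\pi$ and then to $D$. If $D=0$, the users $(X,X')$ and $(Y,Y')$ have mutual information $\log(3/2)$. If $D=1$, the user $(X,Y')$ has entropy $\log3$. Hence
\[
2\log\tfrac32\leq\tfrac23\log\tfrac32+\tfrac13\log3,
\]
that is, $81/16\leq3$. No such $F$ exists.
\end{example}

\section{\label{sec:conclusion}Concluding Remarks}

We have shown that every measure satisfying A1--A5 for all $K$ coincides, on noisy finite-valued sources, with the common information that \cite{TSP} derived from multi-user privacy. A continuous measure must give up an axiom or limit the number of variables, and mutual information can be retained under the axioms for three variables but not for four. Our argument does not cover sources that are not noisy, such as the input and output of an erasure channel. Whether an admissible measure can exceed $C$ on such a source remains open.

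\section{Appendix: Proof of Theorem \ref{Th1}}

A \textit{quantizer} is a step function on $\mathbb{R}$ with finitely many steps, each of positive length. We apply $F$ only to finite-valued variables.

Step 1 (Gaussian construction): Let $n=2^r$ with $r\geq2$, and put
\[
m=n-1,\qquad\rho=\frac{m-1}{m+1}.
\]
Index the rows $i=1,\ldots,m$ of a matrix by the nonzero vectors of $\mathbb{F}_2^r$ and its columns $j=1,\ldots,n$ by all the vectors. Let its entries be $(-1)^{\langle i,j\rangle}$. This is a Hadamard matrix with the constant row removed. Any two distinct columns agree in $(m-1)/2$ rows and differ in $(m+1)/2$ rows. Let $S_j$ be the set of rows in which column $j$ equals $+1$.

Let $(A_i,B_i)$, $i=1,\ldots,m$, be independent copies of a jointly Gaussian pair $(A,B)$ with zero means, unit variances and correlation $\rho$. Define
\begin{align}
X_j&=\frac{1}{\sqrt{m}}\Big(\sum_{i\in S_j}A_i-\sum_{i\notin S_j}B_i\Big),\label{eq:X}\\
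Y_j&=\frac{1}{\sqrt{m}}\Big(\sum_{i\in S_j}B_i-\sum_{i\notin S_j}A_i\Big).\label{eq:Y}
\end{align}
The difference $X_j-Y_j$ is the same for all $j$. A related device, which produces many pairs with one hidden difference, is used over finite fields in \cite{Roy}.

Each of $X_j$ and $Y_j$ has unit variance, and $\mathbb{E}[X_jY_j]=\rho$. Thus $(X_j,Y_j)$ has the law of $(A,B)$. For $j\neq j'$, a row contributes $1/m$ to $\mathbb{E}[X_jX_{j'}]$ if the two columns agree in it, and $-\rho/m$ if they differ. Therefore
\[
\mathbb{E}[X_jX_{j'}]=\frac{1}{m}\Big(\frac{m-1}{2}-\rho\,\frac{m+1}{2}\Big)=0.
\]
Being jointly Gaussian, $X_1,\ldots,X_n$ are mutually independent.

Step 2 (Quantized Gaussian pairs): Let
\[
f=\sup_{q,q'}F(q(A),q'(B)),
\]
where the supremum is over all pairs of quantizers. By (\ref{eq:minI}) and data processing,
\begin{equation}
0\leq f\leq-\tfrac12\log(1-\rho^2)<\infty.\label{eq:finite}
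\end{equation}
We show that $f=0$. Fix $q$ and $q'$, and let $P$ be the law of $(q(A),q'(B))$. Since $\rho<1$, $P$ is strictly positive on the product of the ranges of $q$ and $q'$.

Let $\kappa_1,\kappa_2,\ldots$ be real-valued quantizers converging pointwise to the identity. Define $X_j^{(s)}$ and $Y_j^{(s)}$ by (\ref{eq:X}) and (\ref{eq:Y}), with $\kappa_s(A_i)$ and $\kappa_s(B_i)$ in place of $A_i$ and $B_i$. Almost surely, no $X_j$ or $Y_j$ is a breakpoint of $q$ or $q'$. Hence, as $s\rightarrow\infty$,
\begin{equation}
\big(q(X_j^{(s)}),q'(Y_j^{(s)})\big)\rightarrow\big(q(X_j),q'(Y_j)\big)\label{eq:conv}
\end{equation}
almost surely for every $j$. In particular, the law $\mu_s$ of $(q(X_j^{(s)}))_{j=1}^{n}$ converges to the law $\mu$ of $(q(X_j))_{j=1}^{n}$. By Step 1, $\mu$ is a strictly positive product law.

We now restore exact independence at a vanishing cost. Since $\mu$ is strictly positive, we can write $\mu=(1-\delta_s)\mu_s+\delta_s\lambda_s$, where $\lambda_s$ is a law and $\delta_s\rightarrow0$. Let $T_s$, independent of all the Gaussian pairs, equal $\ast$ with probability $1-\delta_s$, and a sample from $\lambda_s$ otherwise. Its alphabet does not depend on $s$, so $H(T_s)\rightarrow0$. Let $U_j^{(s)}=q(X_j^{(s)})$ if $T_s=\ast$, and let $U_j^{(s)}$ be the $j^{th}$ coordinate of $T_s$ otherwise. Let $V_j^{(s)}=q'(Y_j^{(s)})$.

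The variables $U_1^{(s)},\ldots,U_n^{(s)}$ have joint law $\mu$ and are therefore mutually independent. Proposition \ref{prop3} applies to $T_s$ and the pairs $(\kappa_s(A_i),\kappa_s(B_i))$, and gives
\[
\sum_{j=1}^{n}F\big(U_j^{(s)},V_j^{(s)}\big)\leq H(T_s)+mf.
\]
By (\ref{eq:conv}) and $\delta_s\rightarrow0$, the law of each $(U_j^{(s)},V_j^{(s)})$ converges to $P$ on a fixed alphabet. Proposition \ref{prop2} then yields $nF(P)\leq mf$. Taking the supremum over $q$ and $q'$, we obtain
\[
(m+1)f\leq mf.
\]
Together with (\ref{eq:finite}), this gives $f=0$.

Step 3 (Strictly positive pairs): Let $P$ be any strictly positive law on $\mathcal{X}\times\mathcal{Y}$. Partition $\mathbb{R}$ into intervals indexed by the pairs $(x,y)$, where the interval with index $(x,y)$ has standard Gaussian probability $P(x,y)$. Let $q$ and $q'$ return the two coordinates of the index. For independent standard Gaussian variables $A$ and $N$, let $P_\rho$ be the law of
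\[
\Big(q(A),\;q'\big(\rho A+\sqrt{1-\rho^2}\,N\big)\Big).
\]
As $\rho\rightarrow1$, $P_\rho$ converges to the law of $(q(A),q'(A))$, which is $P$. By Step 2, $F(P_\rho)=0$ for $\rho=1-2^{1-r}$ and every $r\geq2$. Proposition \ref{prop2} gives $F(P)=0$.

Step 4 (Noisy sources): Let $\bX$ be noisy, and fix a value $g$ of its common part. Given $G=g$, some pair $(X_i,X_j)$ has a strictly positive law once the symbols of probability zero are removed. By A2, A3 and Step 3,
\[
0\leq F(\bX|G=g)\leq F(X_i,X_j|G=g)=0.
\]
Substituting into (\ref{eq:split}) gives $F(\bX)=C(\bX)$. \hfill$\blacksquare$

\end{document}
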